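# Incurable Data Poisoning: The Lethal Dose for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether clean data can always undo a poisoning attack on stochastic gradient descent (SGD). For two-layer ReLU networks with width $m$, input dimension $d$ and step size $\eta$, we construct one sequence of $O(dK\sqrt m/\eta)$ samples that kills every network whose weights are bounded by $K$. Afterwards the network vanishes on all nonnegative inputs, and training on such inputs never changes it. The sequence depends on neither the weights nor the data, and its length is optimal up to an absolute constant. For random initialization and dense nonnegative data, $\tilde O(\sqrt m/\eta)$ samples stop learning for any prescribed polynomial time, in every dimension. Conversely, under a neural tangent margin assumption, SGD recovers from a small constant times $\sqrt m/\eta$ arbitrary poisoned samples.

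## 1. Introduction

Guarantees against data poisoning usually work by dilution: the damage is controlled by the amount of poison relative to the amount of data. Wang, Mianjy and Arora (2021) show that SGD on a convex problem has excess risk $O(1/\sqrt n+S/n)$, where $n$ is the sample size and $S$ is the total perturbation. They also give guarantees for two-layer ReLU networks, under conditions that tie the budget to the width.

These results leave open what happens once a network's budget is exceeded. A convex learner recovers when the attack stops. A ReLU network may not, because a neuron that never fires receives no gradient. Width looks like a strong defense against this. The attacker must silence all $m$ neurons without seeing them, and a sample that pushes the active neurons of one output sign toward silence pushes those of the other sign away from it.

We show that the protection grows only as $\sqrt m$. Our contributions are the following.

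- In Section 2, we show that an attack confined to a linear region of the network can need $\Omega(m/\eta)$ samples.
- In Section 3.1, we give an explicit sequence of $O(dK\sqrt m/\eta)$ samples that kills every network with weights bounded by $K$, trained or untrained, and we prove a matching lower bound. The attack fades slowly from one pixel to the next while repeating the labels $+,-,-,+$.
- In Sections 3.2 and 3.3, we locate the threshold between curable and incurable poisoning at $\tilde\Theta(\sqrt m/\eta)$ for dense, separable data, independently of the dimension.

### 1.1. Problem Setup

We use the model of Wang et al. (2021),
$$f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\sigma(w_s\cdot x),\qquad \sigma(z)=\max\{z,0\},$$
with $d\ge2$ and fixed *signs* $a_s\in\{\pm1\}$. Neuron $s$ is *active* at $x$ if $w_s\cdot x\ge0$. An SGD step on the logistic loss, with sample $(x,y)$ and step size $\eta\in(0,1]$, is
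$$w_s\leftarrow w_s+\frac{\eta}{\sqrt m}\,a_s\,y\,g\,x\,\mathbb 1[w_s\cdot x\ge0],\qquad g=\frac1{1+e^{yf(x;W)}}.\tag{1}$$
*Random initialization* means independent uniform signs and independent $w_{s,0}\sim\mathcal N(0,I_d)$. Clean samples are i.i.d. from a distribution $\mathcal D$ with $\|x\|=1$. The error is $L(W)=\mathbb P_{\mathcal D}(yf(x;W)\le0)$.

A *word* is a finite sequence of samples with $\|x\|\le1$ and $y=\pm1$, which SGD processes consecutively. A network is *$K$-bounded* if all entries of $W$ lie in $[-K,K]$, and *dead* if all entries are negative. A word *kills* a network if it leaves it dead.

A dead network has zero output and zero gradient on every nonnegative input, such as an image or a vector of counts. On such data $L(W)=1$ forever, and a fixed tie-breaking rule gives only a constant classifier. Conversely, if entry $i$ of $w_s$ is nonnegative, SGD can still fit the sample $(e_i,a_s)$. So the dead networks are exactly those that can learn no nonnegative task. Our question is: *how many poisoned samples does it take to cause damage that clean data cannot repair?*

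The letters $c,C$ and the symbols $O,\Omega,\lesssim$ refer to absolute constants. A tilde hides logarithmic factors.

### 1.2. Related Work

**Poisoning of online learners.** Wang & Chaudhuri (2018) attack online gradient descent for linear classifiers. Shumailov et al. (2021) show experimentally that control of the data order can disrupt SGD. We borrow the phrase "lethal dose" from Wang, Levine & Feizi (2022), who use it for a statistical limit that applies to all learners. Our recovery theorem adapts the analysis of Ji & Telgarsky (2020) and the perceptron argument of Novikoff (1962).

**Dead neurons.** Dead units are a known trap for gradient descent (Dohare et al., 2024; Joudaki et al., 2026). Grosse et al. (2020) create them by tampering with the initialization. Farias & Jozefiak (2024) prove non-vanishing regret for a single ReLU with adversarial targets.

The closest attack is due to Li et al. (2026), who aim to kill ReLUs by ordering and poisoning data. Their results are empirical and show a partial loss of accuracy, whose persistence they leave open. The closest theorem we know is due to Cornacchia et al. (2021, Theorem 4), for a hinge-type loss and random labels on the standard basis vectors. There all neurons die if a single step is as large as the initial weights, which corresponds to $\eta\gtrsim K\sqrt m$ here, while some survive if the steps are small. Our attack works for arbitrarily small steps and from every bounded state, and it has optimal length.

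**Control without observation.** Our word is an analogue of a reset word of an automaton (Černý, 1964) and of sensorless manipulation in robotics (Erdmann & Mason, 1988). Its mechanism resembles the sweeping process of Moreau (1977). We use no results from these areas.

## 2. Warm-up: The Linear Regime

One step moves each neuron by at most $\eta/\sqrt m$. Changing the sign of a weight of size $K$ therefore takes at least $K\sqrt m/\eta$ samples. This speed is hard to sustain, since the gradient vanishes once the network fits the poison. The following standard consequence of homogeneity quantifies the difficulty.

**Proposition 2.1.** A step (1) with $\|x\|\le1$ increases $\|W\|_F^2$ by at most $2\eta$.

For a linear model started at zero, the same bound says that travelling a distance takes time quadratic in that distance. A network inherits this limit while no ReLU switches.

**Proposition 2.2.** Suppose that $\sum_sa_s=0$ and all entries of $W$ equal $K>0$. Any word with nonnegative inputs that kills this network has length at least $K^2m/(2\eta)$.

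Both propositions are proved in Appendix B. To reach $\sqrt m$, an attack has to exploit the kink of the ReLU.

## 3. Neural Networks

### 3.1. Regime I (arbitrary weights): permanent damage

Call a network *mixed* if $w_s+w_t$ has a negative entry whenever $a_s\ne a_t$. A randomly initialized network is mixed with probability at least $1-m^22^{-d-2}$.

**Theorem 3.1 (Universal lethal words).** Let $K\sqrt m\ge1$. There are two words of length at most $CdK\sqrt m/\eta$, depending only on $(d,m,K,\eta)$, such that:

(a) the first kills every $K$-bounded network, whatever its signs;

(b) the second has only nonnegative inputs and kills every mixed $K$-bounded network.

Every input in either word has at most two nonzero entries.

By Proposition 2.2, the mixedness assumption cannot be dropped from (b). The length cannot be improved, even if the word need only succeed on average.

**Theorem 3.2 (Optimality).** Let $K\sqrt m\ge1$ and $md\ge80$. Let the entries of $W_0$ be i.i.d., either uniform on $\{\pm K\}$ or $\mathcal N(0,K^2)$. If a word of length $N$, chosen independently of $W_0$, kills the network with probability at least $1/2$, then
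$$N\ge\frac{dK\sqrt m}{64\,\eta}.$$

Thus the shortest word that kills all $K$-bounded networks has length $\Theta(dK\sqrt m/\eta)$. A random initialization is $O(\sqrt{\ln(md)})$-bounded with high probability, so for it the two bounds agree up to that factor.

### 3.2. Regime II (random initialization): a dimension-free dose

The factor $d$ is the price of silencing every nonnegative input. It disappears for dense data. Call $\mathcal D$ *$\rho$-dense* if almost surely $x\ge0$ and $\|x\|_1\ge\rho\sqrt d$.

**Theorem 3.3 (Dimension-free attack).** Let $\rho,\delta\in(0,1)$, $n\ge1$ and $k=\lceil C\rho^{-2}\ln(8mn/\delta)\rceil$. There is a word of length
$$O\!\left(k\sqrt{\ln(8mk/\delta)}\;\frac{\sqrt m}{\eta}\right)$$
with the following property for every $\rho$-dense $\mathcal D$. If it is applied at random initialization, then with probability at least $1-\delta$ the resulting network has $L(W)\ge1-1/n$, and none of the next $n$ clean samples changes any weight. The inputs of the word are nonnegative if $d\ge k$.

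### 3.3. Regime III (small dose): recovery

We use the same margin condition as Wang et al. (2021).

**Assumption 1** (Ji & Telgarsky, 2020)**.** There are $\gamma>0$ and $\bar v:\mathbb R^d\to\mathbb R^d$ with $\|\bar v(z)\|\le1$ for all $z$ such that, almost surely under $\mathcal D$,
$$y\,\mathbb E_{z\sim\mathcal N(0,I_d)}\big[(\bar v(z)\cdot x)\,\mathbb 1[z\cdot x\ge0]\big]\ge\gamma .$$

**Theorem 3.4 (Recovery).** Under Assumption 1, run SGD on $n$ samples from random initialization. An adversary who sees the network and the current and past samples may replace any $N$ samples by arbitrary labelled points of the unit ball. If
$$m\ge C\gamma^{-8}\ln^2(8n/\delta)\qquad\text{and}\qquad N\le c\gamma^3\sqrt m/\eta,$$
then with probability at least $1-\delta$,
$$\frac1n\sum_{t<n}L(W_t)\lesssim\frac{\ln(8n/\delta)}{\gamma^2\eta n}+\frac{N}{\gamma n}.$$

Two consequences are worth recording.

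First, fix $\gamma$ and $\rho$, and let $n\gg\sqrt m/\eta$ be polynomial in $m$. Below $c\gamma^3\sqrt m/\eta$ samples, even a white-box attack is diluted at the rate $N/n$. At $\tilde O(\sqrt m/\eta)$ samples, a blind attack stops learning altogether.

Second, our words can be delivered as clean-label attacks. Suppose each label has probability at least $\nu$. When the incoming label matches the next label of the word, the adversary substitutes the corresponding input. Otherwise it substitutes $0$, which causes no update. By a Chernoff bound, a word of length $N$ is completed within $\lceil2N/\nu\rceil$ samples except with probability $e^{-N/4}$. Each perturbation has norm at most $2$.

At the step size $\eta=\Theta(1/\sqrt n)$ of Regime A in Wang et al. (2021), a total budget $S=\tilde O(\sqrt{mn}/(\nu\rho^2))$ is therefore lethal. For polylogarithmic width and fixed $\nu,\rho$ this is $\tilde O(\sqrt n)$, whereas convex learners tolerate every $S=o(n)$. This is consistent with their theorem for networks, which also requires small per-sample perturbations.

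## 4. Proof sketch

### 4.1. Proof sketch of Theorems 3.1 and 3.3

1. A *round* presents one input $x$ with the labels $+,-,-,+$. If the output is near zero, a firmly active neuron returns almost to where it began. A barely active neuron of either sign is switched off during the round and stays off.
2. If $x$ rotates by about $\eta/(K\sqrt m)$ per round, every neuron that it newly activates is switched off again. The active set can only shrink.
3. The output stays near zero without being observed. The disturbance from the rotation and the restoring force of the loss are both proportional to the number of active neurons.
4. Two neurons of opposite sign that remain active have a constant sum. This bounds their size, and it forces the survivors of a suitable path to share one sign. Such survivors are easy to remove.
5. Once no neuron is active, moving $x$ through $e_1,\dots,e_d$ makes every weight negative. For Theorem 3.3, we replace the pixels by $k$ blocks of pixels.

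### 4.2. Proof sketch of Theorems 3.2 and 3.4

1. Killing a random network moves $W$ by squared distance $\Omega(mdK^2)$. Each blind sample adds only $O(\eta K\sqrt m)$ to this quantity in expectation.
2. Under Assumption 1, clean steps make progress along a fixed direction while $W$ stays in a ball. This bounds their total length, so few activation patterns change.

Complete proofs are in the appendices.

## 5. Discussion and Future Work

Width raises the cost of irreversible poisoning, but only by a factor $\sqrt m$. Hiding the weights does not prevent the attack, nor does training the network first.

Several questions remain. First, our words must be processed consecutively. We do not know the lethal dose when the learner shuffles the poison among clean data. Second, we assume a fixed top layer and a constant step size; deep networks and leaky activations need new arguments. Third, our absolute constants are very large, and we have not tested the attack experimentally. We also do not claim that the logarithmic factors or the powers of $\gamma$ and $\rho$ are sharp.

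## A. Proofs of Theorems 3.1 and 3.3

Put $\kappa=\min\{1,(10^5\eta)^{-1/2}\}$ and $\varepsilon=\eta\kappa^2$. Then $\kappa\ge10^{-5/2}$ and $\varepsilon\le10^{-5}$. For a unit vector $x$, the *letter* $[x,y]$ is the sample $(\kappa x,y)$. Rescale the weights as $u_s=\sqrt m\,w_s/(\eta\kappa)$. The *output at $x$* is
$$F(x)=f(\kappa x;W)=\frac\varepsilon m\sum_sa_s\,\sigma(u_s\cdot x).$$
By (1), the letter $[x,y]$ adds $a_sygx$ to each $u_s$ that is active at $x$, where
$$0<g<1,\qquad yg=\tfrac12\big(y-\tanh(F(x)/2)\big).\tag{2}$$
A *round at $x$* is the word $[x,+1][x,-1][x,-1][x,+1]$. If its four letters have values $g_1,\dots,g_4$, its *drift* is $D=g_1-g_2-g_3+g_4$.

### A.1. A single round

**Lemma A.1.** Let $F$ be the output at $x$ before a round at $x$. Let $z_s$ and $z'_s$ be the values of $u_s\cdot x$ before and after the round. Then $|D+2\tanh(F/2)|\le2\varepsilon$, and:

(a) $u_s$ moves only along $x$, by at most $2$, and does not move if $z_s<0$;

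(b) if $z'_s\ge0$, then $u_s$ moves by exactly $a_sDx$;

(c) if $z_s\ge0>z'_s$, then $z_s\le2$ and $z'_s\ge-1$;

(d) if $|F|\le1/10$ and $z_s\le1/4$, then $z'_s<0$.

*Proof.* Each letter changes the output at $x$ by at most $\varepsilon$. By (2),
$$|D+2\tanh(F/2)|\le(0+1+2+3)\varepsilon/4\le2\varepsilon.$$
A neuron that becomes inactive does not move for the rest of the round. The partial sums of $g_1-g_2-g_3+g_4$ lie in $(-2,2)$. This gives (a)–(c).

In (d) we may assume $z_s\ge0$. All four outputs lie in $[-1/5,1/5]$, so $g_i\in[0.45,0.55]$. If $a_s=-1$, the first letter deactivates the neuron. If $a_s=+1$, it is inactive after the third letter at the latest, because $1/4+0.55-0.9<0$. ∎

By (b), *if two neurons of opposite sign are both active at the end of a round, that round has not changed their sum.* We call this conservation.

**Lemma A.2 (Feedback).** Let $x,x'$ be unit vectors. Let $A$ be the set of neurons active at $x$, and let $F$ be the output at $x$. Suppose that $|F|\le1/20$ and
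$$|u_s\cdot(x'-x)|\le1/100\quad\text{for all }s.\tag{3}$$
Perform a round at $x'$, and let $A',F'$ be the active set and the output at $x'$ afterwards. Then
$$A'\subseteq A,\qquad |D+2\tanh(F/2)|\le3\varepsilon,\qquad |F'|\le\max\Big\{|F|,\frac1{25}\Big\}+\frac{3\varepsilon|A\setminus A'|}{m}.$$

*Proof.* Before the round, the output at $x'$ is within $\varepsilon/100$ of $F$. Lemma A.1 then gives the bound on $D$, and part (d) gives $A'\subseteq A$.

Write $2\tanh(F/2)=\lambda F$ with $\lambda\in[1/2,1]$, and put $\mu=\varepsilon|A'|/m$. Let $u_s$ denote the weights before the round. For $s\in A'$, the final preactivation at $x'$ is $u_s\cdot x+u_s\cdot(x'-x)+a_sD$. Hence
$$F'=(1-\mu\lambda)F+\mu\lambda\,\frac{\zeta}{\lambda}-\frac\varepsilon m\sum_{s\in A\setminus A'}a_s\,u_s\cdot x,\qquad|\zeta|\le\frac1{100}+3\varepsilon\le\frac1{50}.$$
The first two terms form a convex combination of $F$ and a number of modulus at most $1/25$. For $s\in A\setminus A'$, we have $0\le u_s\cdot x\le3$ by (3) and Lemma A.1(c). ∎

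Since the active sets are nested, the terms $3\varepsilon|A\setminus A'|/m$ sum to at most $3\varepsilon$ over consecutive rounds. Therefore:

$(\ast)$ *Once $|F|\le1/25$, the bound $|F|\le1/25+3\varepsilon\le1/20$ persists, and Lemma A.2 applies, for as long as (3) holds.*

### A.2. Sweeps

Let $p_0,\dots,p_k$ be orthonormal, with $k\ge1$, and let $R\ge1$. Set
$$M=103R,\qquad J=\lceil4000M\rceil,\qquad h=\frac{\pi}{2J}.$$
The word $\mathrm{Sweep}_R(p_0,\dots,p_k)$ begins with a *settling phase* of $\lceil50R\rceil$ rounds at $p_0$. Then, for each consecutive pair $(p,q)=(p_{l-1},p_l)$, it makes a *turn*, which consists of one round at each of
$$x_j=\cos(jh)\,p+\sin(jh)\,q,\qquad j=1,\dots,J.$$
The sweep has $O(kR)$ letters. Each $p_l$ is orthogonal to all but $O(R)$ of them.

**Lemma A.3 (Sweeping).** Suppose that $|u_s\cdot p_l|\le R$ for all $s,l$. Consider the set of neurons active at $p_0$ before the sweep, followed by the sets active at each round's input just after that round. Each of these sets contains the next.

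*Proof.* **Settling phase.** Here the inclusions follow from Lemma A.1(a). Suppose the output at $p_0$ exceeded $1/25$ initially and after every round of this phase. Every drift would then be at most $-1/50$. All neurons of sign $+1$ would end with $u_s\cdot p_0\le0$, making the output nonpositive, a contradiction. By symmetry, the output cannot stay below $-1/25$.

The output changes by at most $2\varepsilon$ per round, so it lies in $[-1/25,1/25]$ initially or after some round. From then on $(\ast)$ applies. At the end of the phase,
$$|u_s\cdot p_l|\le R+2\lceil50R\rceil\le M\quad\text{for all }s,l.\tag{4}$$

**Turns.** By $(\ast)$, it remains to verify (3) in every round of every turn. We do so by induction, while also showing that each turn starts with
$$-20M\le u_s\cdot p\le6M,\qquad|u_s\cdot q|\le M\qquad\text{for all }s.\tag{5}$$
The second condition follows from (4), since all earlier inputs are orthogonal to $q$. For the first turn, so does the first condition.

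Fix a turn and put $x_0=p$. Let $A_j$ be the active set at $x_j$ after $j$ rounds of the turn, and let $D_j$ be the drift of round $j$. Call the norm of the projection of $u_s$ on $\mathrm{span}(p,q)$ its *planar norm*. Since $25Mh\le1/100$, it suffices to keep all planar norms at most $25M$.

By (5), they are at most $21M$ initially. Assume they are at most $25M$ through round $j-1$. Then Lemma A.2 applies through round $j$, and we bound the norms after that round.

*Neurons $s\in A_j$.* For $i\le j$, let $z_i$ and $v_i$ be the components of $u_s$, after $i$ rounds, along $x_i$ and $-\sin(ih)p+\cos(ih)q$. Then $z_i\ge0$, and
$$z_i=z_{i-1}\cos h+v_{i-1}\sin h+a_sD_i,\qquad v_i=v_{i-1}\cos h-z_{i-1}\sin h.$$
Since $v_0\le M$, we get $v_i\le M$ for all $i\le j$. Thus $z_i\le z_{i-1}+hM+a_sD_i$. We use two observations.

- If $A_i$ contains a neuron $t$ of the opposite sign, then conservation and (4) give $z_i\le(u_s+u_t)\cdot x_i\le3M$.
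- If all of $A_{i-1}$ has sign $a_s$, then the output $F$ at $x_{i-1}$ satisfies $a_sF\ge0$. Lemma A.2 gives $a_sD_i\le3\varepsilon$.

The sets are nested, so at most one index $i\ge1$ falls under neither case, and there $|D_i|\le2$. Sum the increments from the last index at which both signs are present, or from $0$ if there is none. For every $i\le j$ this yields
$$z_i\le\max\{z_0,3M\}+JhM+3\varepsilon J+2\le\max\{z_0,3M\}+3M.\tag{6}$$
Hence $z_i\le9M$ and $|v_i|\le M+9MJh\le16M$. The planar norm is at most $19M$.

*Neurons $s\notin A_j$.* Either $s\notin A_0$, and it began the turn with planar norm at most $21M$, or its planar norm was at most $19M$ just before the round in which it left. By Lemma A.1(a,c), a round that ends with $s$ inactive raises its squared planar norm by at most $1$. Since $J\le39M^2$, that square is at most $480M^2<(25M)^2$. This completes the induction on $j$.

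*The end of the turn.* To obtain (5) for the next turn, we need $-20M\le u_s\cdot q\le6M$.

Let $s\in A_J$, so that $u_s\cdot q=z_J\ge0$. If $A_0$ contains both signs, then $z_0\le3M$, and (6) gives $z_J\le6M$. Otherwise,
$$u_s\cdot q=v_0+\sum_ia_sD_i\sin(ih)\le M+3\varepsilon J\le2M.$$

Let $s\notin A_J$, so that $u_s\cdot q<0$. At the first index $i$ with $s\notin A_i$, we have $u_s\cdot q\ge-19M-2\ge-20M$. The neuron moves in a later round $j$ only if $u_s\cdot x_j\ge0>u_s\cdot x_{j-1}$ before that round. Since $x_j=\alpha x_{j-1}+\beta q$ with $\alpha\ge0$ and $\beta>0$, this forces $u_s\cdot q\ge0$ before the round. Hence $u_s\cdot q\ge-2$ after it, and the lower bound persists. ∎

### A.3. The lethal words

**Proposition A.4.** Let $b_1,\dots,b_k$ be orthonormal, let $2\le k_0\le k$, and let $R\ge1$. There are two words of length $O(kR)$, depending only on these data and $\eta$, each of whose inputs combines at most two of the $b_i$. They have the following properties whenever $|u_s\cdot b_i|\le R$ for all $s,i$.

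(a) After the first word, $u_s\cdot b_i<0$ for all $s,i$.

(b) The inputs of the second word are nonnegative combinations of the $b_i$. It has the same effect provided that, whenever $a_s\ne a_t$, some $i\le k_0$ has $(u_s+u_t)\cdot b_i<0$. In that case, for $i>k_0$, the final value of $u_s\cdot b_i$ is at most its initial value.

*Proof.* A letter changes any coordinate $u_s\cdot b_i$ by at most $1$. Each stage below touches each coordinate only $O(R)$ times. So every sweep and every stage begins with a bound of order $R$ on all coordinates, and this bound is known in advance. We run each sweep with that bound.

**Stage 1: leave at most one sign active at a vector $b$.**

For (b), run $\mathrm{Sweep}(b_1,\dots,b_{k_0})$ and put $b=b_{k_0}$. Suppose two neurons of opposite sign are active at $b$ afterwards. By Lemma A.3, both were active at the end of every round. By conservation, their initial sum has nonnegative inner product with each of $b_1,\dots,b_{k_0}$. This contradicts the hypothesis.

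For (a), run $\mathrm{Sweep}(-b_2,b_1)$, then $\mathrm{Sweep}(b_1,b_2)$, then one extra round at $b=b_2$. Suppose both signs are active at $b$ before the extra round. By the same argument, every active pair of opposite sign has $(u_s+u_t)\cdot(-b)\ge0$, and so $u_s\cdot b=u_t\cdot b=0$. Thus every active neuron has preactivation zero, and the extra round deactivates them all by Lemma A.1(d). If at most one sign is active, the extra round preserves that property.

**Stage 2: leave no neuron active at $b$.**

Let $R'=O(R)$ bound the coordinates, and put $T=2\lceil R'\rceil+1$. Apply $[b,-1]$ a total of $T$ times, and then $[b,+1]$ a total of $3T$ times.

If the active neurons have sign $+1$, the output at $b$ is nonnegative, so $g\ge1/2$ in the first block. That block deactivates them all, and the second block does nothing.

If they have sign $-1$, the first block leaves their preactivations at most $R'+T<3T/2$. The output is nonpositive, so $g\ge1/2$ in the second block, which deactivates them all.

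**Stage 3: make every coordinate negative.**

Sweep through all of $b_1,\dots,b_k$ in an order that starts with $b$. By Lemma A.3, every round ends with no neuron active at its input. Each round therefore moves each neuron by a nonpositive multiple of that input, so no coordinate $u_s\cdot b_i$ increases over a round. Coordinate $i$ is negative after the round at $b_i$, and hence at the end.

In (b), Stages 1 and 2 do not touch the coordinates $i>k_0$. This proves the last claim. ∎

**Proof of Theorem 3.1.** Apply Proposition A.4 with $b_i=e_i$, $k=k_0=d$ and $R=K\sqrt m/(\eta\kappa)$. ∎

**Proof of Theorem 3.3.** Put
$$\Lambda=\ln(8mn/\delta),\qquad K=\sqrt{2\ln(8mk/\delta)},\qquad k_0=\lceil\log_2(m^2/\delta)\rceil+1.$$
If $d<k$, the initialization is $K$-bounded with probability at least $1-\delta/4$, and Theorem 3.1(a) suffices. So assume $d\ge k$. Since $k_0=O(\Lambda)$, we have $k_0\le k$ when $C$ is large.

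Partition the coordinates into $k$ nonempty blocks of size at most $2d/k$, and let $b_i$ be their normalized indicator vectors. The numbers $w_{s,0}\cdot b_i$ are i.i.d. standard normal. The hypotheses of Proposition A.4(b), with $R=K\sqrt m/(\eta\kappa)$, thus fail with probability at most
$$2mke^{-K^2/2}+m^22^{-k_0-2}\le\delta/2.$$
Use the word of that proposition.

Fix a nonnegative unit vector $x$ with $\|x\|_1\ge\rho\sqrt d$. Write $x=\sum_ic_ib_i+x_\perp$, with $x_\perp$ orthogonal to all $b_i$. Then $c_i\ge0$, $\sum_ic_i\ge\rho\sqrt{k/2}$ and $\sum_{i\le k_0}c_i\le\sqrt{k_0}$. When the hypotheses hold, the final weights satisfy $w_s\cdot x\le H_x(w_{s,0})$, where
$$H_x(w)=\sum_{i>k_0}c_i\min\{w\cdot b_i,0\}+w\cdot x_\perp .$$
The function $H_x$ is $1$-Lipschitz. For large $C$, its Gaussian mean is at most
$$-\frac{\rho\sqrt{k/2}-\sqrt{k_0}}{\sqrt{2\pi}}\le-\sqrt{2\Lambda}.$$
A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Hence $\mathbb P(H_x(w_{s,0})\ge0)\le e^{-\Lambda}$.

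Call $x$ *exceptional* if $H_x(w_{s,0})\ge0$ for some $s$. The expected $\mathcal D$-measure of the exceptional set is at most $me^{-\Lambda}=\delta/(8n)$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ this measure is at most $1/n$ and none of the next $n$ samples is exceptional. On non-exceptional inputs, the output and the update are both zero. ∎

## B. Proofs of the lower bounds

**Proof of Proposition 2.1.** We have $\langle\nabla f(x;W),W\rangle=f(x;W)$ and $\|\nabla f(x;W)\|_F\le1$. With $z=yf(x;W)$, the increase is at most $2\eta z/(1+e^z)+\eta^2\le2\eta$. ∎

**Proof of Proposition 2.2.** Until some entry is negative, all neurons are active on all nonnegative inputs. Up to and including the step that creates a negative entry, $w_s=K\mathbf 1+a_s\theta/\sqrt m$, where $\theta$ is the SGD iterate of the linear model $\theta\cdot x$ started at zero. The preceding computation gives $\|\theta\|^2\le2\eta t$ after $t$ steps. A negative entry requires $\|\theta\|>K\sqrt m$. ∎

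**Proof of Theorem 3.2.** Let $x_1,\dots,x_N$ be the inputs of the word. By Proposition 2.1 and (1),
$$\begin{aligned}\|W_N-W_0\|_F^2&=\|W_N\|_F^2-\|W_0\|_F^2+2\langle W_0-W_N,W_0\rangle\\&\le2\eta N+\frac{2\eta}{\sqrt m}\sum_{t,s}|w_{s,0}\cdot x_t|.\end{aligned}$$
Independence gives $\mathbb E|w_{s,0}\cdot x_t|\le K$. Hence $\mathbb E\|W_N-W_0\|_F^2\le4\eta NK\sqrt m$.

Let $Z$ be the sum of the squares of the positive entries of $W_0$. It has mean $mdK^2/2$ and variance at most $5mdK^4/4$. By Chebyshev's inequality, $Z\ge mdK^2/4$ with probability at least $1-20/(md)\ge3/4$.

If $W_N$ is dead, then $\|W_N-W_0\|_F^2\ge Z$. Both events hold with probability at least $1/4$, so $mdK^2/16\le4\eta NK\sqrt m$. ∎

## C. Proof of Theorem 3.4

Note that $\gamma\le1$, and put
$$\Lambda=\ln(8n/\delta)>2,\qquad\Gamma=\frac{34\Lambda}{\gamma^2}+\frac{10\eta N}\gamma,\qquad r=\frac\Gamma{\sqrt m}.$$
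For suitable $c$ and $C$, the hypotheses give $r\le\gamma^2/32$. Let $\bar U$ have columns $a_s\bar v(w_{s,0})/\sqrt m$, so that $\|\bar U\|_F\le1$. Write $(x_t,y_t)$, $0\le t<n$, for the samples before replacement.

**Initialization.** With probability at least $1-4ne^{-\Lambda}=1-\delta/2$, every $t$ satisfies
$$|f(x_t;W_0)|\le\Lambda,\qquad y_t\langle\nabla f(x_t;W_0),\bar U\rangle\ge\gamma-r,\qquad\#\{s:|w_{s,0}\cdot x_t|\le r\}\le2rm.$$
The first bound holds because $f(x_t;W_0)$ is $1$-subgaussian. The other two follow from Hoeffding's inequality, using Assumption 1, $\mathbb P(|w_{s,0}\cdot x_t|\le r)\le r$ and $\sqrt{2\Lambda/m}\le r$. We work on this event.

Suppose that $\|w_s-w_{s,0}\|\le r$ for all $s$. Then at most $2rm$ neurons have changed their activity at $x_t$, so
$$y_t\langle\nabla f(x_t;W),\bar U\rangle\ge\gamma-3r\ge\gamma/2,\qquad|\langle\nabla f(x_t;W),W_0\rangle|\le\Lambda+2r\Gamma.\tag{7}$$
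Put $\lambda=4(\Lambda+r\Gamma)/\gamma$ and $\bar W=W_0+\lambda\bar U$. Then (7) gives $y_t\langle\nabla f(x_t;W),\bar W\rangle\ge\Lambda$.

**Total step length.** Let $G_t$ be the sum of $\eta g$ over the unreplaced steps before time $t$. We prove by induction that
$$G_t+\eta N\le\Gamma.\tag{8}$$
This holds at $t=0$. By (1), it implies $\|w_{s,t}-w_{s,0}\|\le r$ for all $s$.

Assume (8) at all times before $t$. An unreplaced step with $z=yf(x;W)$ increases $\|W-\bar W\|_F^2$ by at most
$$2\eta g\,(z-\Lambda+1/2)\le2e^{-z}\max\{z-\Lambda+1/2,\,0\}\le2e^{-\Lambda}\le1/n.$$
A replaced step increases $\|W-\bar W\|_F$ by at most $\eta$. Therefore $\|W_t-\bar W\|_F\le\sqrt{\lambda^2+1}+\eta N$. Combining this with (7) gives
$$\frac\gamma2G_t-\eta N\le\langle W_t-W_0,\bar U\rangle\le2\lambda+1+\eta N.$$
It follows that
$$G_t+\eta N\le\frac{17\Lambda}{\gamma^2}+\frac{5\eta N}\gamma+\frac{16r\Gamma}{\gamma^2}\le\frac\Gamma2+\frac\Gamma2,$$
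which proves (8).

**Generalization.** Let $I_t=\mathbb 1[y_tf(x_t;W_t)\le0]$. An unreplaced step with $I_t=1$ has $g\ge1/2$. So (8) gives $\sum_tI_t\le N+2\Gamma/\eta$.

The iterate $W_t$ is determined before $(x_t,y_t)$ is drawn. Hence $\mathbb E[e^{-I_t}\mid\text{past}]\le e^{-L(W_t)/2}$, and $\exp\sum_t(L(W_t)/2-I_t)$ has expectation at most $1$. By Markov's inequality, outside a further event of probability at most $e^{-\Lambda}\le\delta/2$,
$$\sum_{t<n}L(W_t)\le2N+\frac{4\Gamma}\eta+2\Lambda\lesssim\frac{\Lambda}{\gamma^2\eta}+\frac N\gamma.\qquad∎$$
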